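\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\jet}{\operatorname{jet}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Learning Trigonometric Polynomials from Few Random Samples and the
Worst-Case Condition Number up to Logarithmic Factors in the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of a trigonometric polynomial with $D$ prescribed
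frequencies from $n$ independent uniform samples in the range $D\le n\le 2D$.
For every set of frequencies of total degree at most $N$, in any number of
variables, we prove that with probability at least $1-\delta$ the logarithm of
the condition number is at most $D/(n-D+\sqrt D)$, times a constant and a fixed
power of $\ln(DN/\delta)$. Consecutive frequencies in one variable attain this
order, up to logarithmic terms, with probability bounded away from zero. In
particular, if $N$ is polynomial in $D$, then exactly $D$ samples give a
condition number of at most $\exp(\sqrt D\,(\ln D)^{O(1)})$ with high
probability. The main tool is an uncertainty inequality for spaces of
polynomials that have small local rank.
\end{abstract}

\section{Introduction}

Let $U$ be the $n\times D$ matrix obtained by evaluating $D$ distinct characters
of the $d$-dimensional torus at $n$ independent uniformly distributed points. We
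estimate the condition number $\kappa$ of $U^*U$ when $n$ equals $D$ or is only
slightly larger. The frequencies are arbitrary, and their size enters through a
logarithm.

The problem comes from learning theory. A polynomial with $D$ known frequencies
is almost surely determined by $D$ random samples \cite{BG,DSV}. Gr\"ochenig,
P\"otscher and Rauhut \cite{GPR} asked how many samples keep the condition
number below a given threshold, and showed that a multiple of $D\ln D$ samples
keeps it bounded for every set of frequencies. These two facts leave open how
stability is acquired as $n$ grows beyond $D$. Matrix concentration inequalities
give no lower bound on the smallest eigenvalue for $n\le2D$, and the
Tur\'an--Nazarov inequality \cite{Naz} gives only $\ln\kappa=O(D\ln D)$.

We show that for $D\le n\le2D$ the worst case over all frequency sets of total
degree at most $N$, where $N\ge D$, is
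\[
\ln\kappa\approx\frac{D}{n-D+\sqrt D},
\]
up to factors that are polylogarithmic in $DN$ (Section \ref{sec2}). Three
features of this result deserve mention.

(i) It includes interpolation, $n=D$, where it saves a square root in the
exponent as long as $\ln N=D^{o(1)}$.

(ii) No geometric assumption is made on the frequencies, and the constants do
not depend on the number of variables.

(iii) The lower bound comes from the ordinary Vandermonde matrix. Thus, up to
the logarithmic factors, no spectrum is harder to learn in this range than an
interval of integers.

For an interval one can localize a polynomial by multiplying it with a window
function. A general spectrum does not allow multiplication, and we work with
differentiation instead. In Section \ref{sec3} we prove that a space of
polynomials with small local rank needs a much larger support than its dimension
suggests. In Section \ref{sec4} we apply this to the polynomials that nearly
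vanish at the sampling points. Their support is then so large that a few further
samples remove most of them. Section \ref{sec5} passes from slight oversampling
to $n=D$.

\textbf{Notation.} We write $\T^d=\mathbb R^d/\Z^d$ and
$e_k(x)=e^{2\pi ik\cdot x}$. For a finite set $\Lambda\subset\Z^d$, the span of
$\{e_k:k\in\Lambda\}$ is $\cP_\Lambda$, and $P_\Lambda$ is the orthogonal
projection onto it. The symbol $\|\cdot\|$ stands for the Euclidean norm, the
$L^2$-norm or the operator norm, and $|\cdot|$ applied to a set is its
cardinality or its Lebesgue measure. We put
$\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. The letters $C,c$ denote
positive absolute constants that may change from line to line.

\section{Random Sampling near the Minimal Sample Size}\label{sec2}

Let $\Gamma\subset\Z^d$ have $D\ge2$ elements, and let
\[
N=\max_{k\in\Gamma}\,(|k_1|+\dots+|k_d|)
\]
be its total degree. Throughout, $x_1,x_2,\dots$ are independent and uniformly
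distributed on $\T^d$, and $U$ is the matrix with entries
\begin{equation}\label{defU}
u_{tk}=e_k(x_t),\qquad 1\le t\le n,\quad k\in\Gamma .
\end{equation}
If the values of $f\in\cP_\Gamma$ are observed with an error vector $w$, then
least squares recovers $f$ with an $L^2$-error of at most
$\lambda_{\min}(U^*U)^{-1/2}\|w\|$. Our main result bounds this factor.

\begin{Theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $d\ge1$, let
$\Gamma\subset\Z^d$ have $D\ge2$ elements and total degree $N$, let
$D\le n\le2D$, and let $0<\delta<1$. Put
\[
K=C\,\ln^{28}\!\Big(\frac{DN}{\delta}\Big)\,\frac{D}{n-D+\sqrt D}.
\]
Then with probability at least $1-\delta$ we have
$\lambda_{\min}(U^*U)\ge e^{-K}$ and $\kappa(U^*U)\le e^{K}$.
\end{Theorem}

The proof is completed in Section \ref{sec5}. The dependence on $n$ and $D$
cannot be improved except for logarithms. This follows from a finite version of
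Landau's counting argument \cite{Lan}.

\begin{Theorem}\label{lower}
Let $d=1$, $\Gamma=\{0,\dots,D-1\}$ and $2\le D\le n\le2D$. With probability at
least $c$,
\[
\ln\kappa(U^*U)\ge\frac{c}{\ln D}\,\frac{D}{n-D+\sqrt D}-C\ln D .
\]
\end{Theorem}

\begin{proof}
Put $\Delta=D/(n-D+\sqrt D)$. We may assume that $\Delta/\ln^2D$ exceeds a large
constant, since otherwise the claim is void. Let $I$ be an arc of length
$\rho=\Delta^2/(2D)\le1/2$. The number of sampling points in $I$ is binomial,
with mean at most $\rho D+\Delta/2$ and variance at least $\Delta^2/4$. By the
Berry--Esseen theorem it is at most $\rho D-\Delta$ with probability at least
$c$.

The form $\int_I|f|^2$ on $\cP_\Gamma$ has eigenvalues in $[0,1]$ and trace
$\rho D$. For $0<\varepsilon<1/2$, at most $C\ln D\,\ln(1/\varepsilon)$ of them
lie in $(\varepsilon,1-\varepsilon)$, see \cite{KRD}. Take
$\ln(1/\varepsilon)=c\Delta/\ln D$. Then $\varepsilon\le1/(4D)$, and more than
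$\rho D-\Delta$ eigenvalues are at least $1-\varepsilon$. Hence some $f$ with
$\|f\|=1$ vanishes at all sampling points in $I$ and satisfies
$\int_{\T\setminus I}|f|^2\le\varepsilon$. As $|f|^2$ has Lipschitz constant at
most $CD^2$, we get $|f|^2\le CD\sqrt\varepsilon$ outside $I$. Thus
$\lambda_{\min}(U^*U)\le CnD\sqrt\varepsilon$, whereas
$\lambda_{\max}(U^*U)\ge n$.
\end{proof}

Solving for $n$ gives the sample size needed for a prescribed threshold.

\begin{corollary}
Let $\Gamma,D,N,\delta$ be as in Theorem \ref{main}, and let $D\le n\le2D$ and
$K\ge\ln D$. If
\[
n-D\ge C\ln^{28}(DN/\delta)\,\frac DK-\sqrt D,
\]
then $\kappa(U^*U)\le e^K$ with probability at least $1-\delta$. For
$\Gamma=\{0,\dots,D-1\}$ and $\delta<c$, this conclusion requires
$n-D\ge cD/(K\ln D)-\sqrt D$.
\end{corollary}

\begin{remark}
The exponent $28$ has not been optimized, so the theorem is a statement about
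orders of growth. We do not know whether the dependence on $N$ can be removed.
Sharpness refers to the worst spectrum; a particular $\Gamma$ may be much better
conditioned.\hfill$\square$
\end{remark}

\subsection{Comparison With Other Results}

The bound of \cite{GPR} is independent of $N$ and gives a bounded condition
number, but it needs $n\ge CD\ln D$. The same restriction applies to the bounds
obtained from \cite{Ru,Tr}. The small-ball method \cite{KM} reaches $n=CD$ if
every normalized $f\in\cP_\Gamma$ is bounded below on a set of fixed measure.
For an interval of frequencies such a lower bound is exponentially small in $D$.

For $n=D$, Nazarov's inequality \cite{Naz}, applied along lines, shows that a
normalized polynomial with $D$ terms is smaller than $\varepsilon^{D-1}$ only on
a set of measure $C\varepsilon$. Applying this to the polynomials that vanish at
all but one sampling point gives $\ln\kappa\le CD\ln(D/\delta)$. We are not
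aware of a published bound for general spectra with a smaller power of $D$. For
consecutive frequencies in one variable and $n=D$, Tucci and Whiting \cite{TW}
showed that $\ln\kappa$ is at least of order $\sqrt D$. Theorem \ref{lower}
extends this to $n>D$ at the cost of a logarithm.

Much smaller condition numbers are possible if the points are chosen or
subsampled with knowledge of $\Gamma$, see \cite{BSU,CD}. Here the points are
independent and uniform, and no selection takes place.

\section{Inequalities for Concentrated Spaces of Polynomials}\label{sec3}

We first fix conventions for the rest of the paper. Put
\[
\ell=\lceil C_0\ln(DN/\delta)\rceil ,
\]
where $C_0$ is a sufficiently large absolute constant. Thus
$e^\ell\ge100D^3N/\delta$, and we use without comment that $\ell$ exceeds any
given absolute constant.

Choose $v\in\{1,\dots,D^2\}^d$ such that the integers
\[
\nu_k=v\cdot k,\qquad k\in\Gamma,
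\]
are distinct. This is possible, because for random $v$ each pair collides with
probability at most $D^{-2}$. We have $|\nu_k|\le D^2N$, and we order the
frequencies by the size of $\nu_k$. Let $\theta=(2\pi i)^{-1}v\cdot\nabla$, so
that $\theta e_k=\nu_ke_k$. A \emph{line} is a closed curve
$\tau\mapsto x+\tau v$. The restriction of $f\in\cP_\Gamma$ to a line is a
univariate trigonometric polynomial whose coefficients have the same moduli as
those of $f$.

For measurable $E\subset\T^d$ define
\[
E^*=\Big\{x:\ \sup_{r>0}\frac1{2r}\int_{-r}^r1_E(x+\tau v)\,d\tau>C_1\ell^{-5}\Big\}.
\]
For a suitable absolute constant $C_1$, the Hardy--Littlewood maximal inequality
on each line gives
\begin{equation}\label{maximal}
|E^*|\le\ell^5|E| .
\end{equation}

The results of this section are deterministic. They involve an integer
$1\le s\le e^{2\ell}$ and the quantities
\begin{equation}\label{sps}
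p=\ell^2s,\qquad S=\ell^4s,\qquad
\jet_xg=\big(\theta^\alpha g(x)\big)_{0\le\alpha<2s}\in\mathbb C^{2s}.
\end{equation}

\subsection{A Filter for the Lowest Frequencies}

If a polynomial is very small outside $E$, then a filtered version of its lowest
frequencies is almost as small outside $E^*$, together with many derivatives.

\begin{lemma}\label{filter}
Let $\nu\in\Z$ and $\xi\in\{\frac12,1,2,4,\dots\}$ with $|\nu|,\xi\le e^\ell$.
Let $\Lambda\subset\Gamma$ satisfy $\nu_k\ge\nu$ for all $k\in\Lambda$. There is
an operator $Te_k=\chi_ke_k$ on $\cP_\Lambda$ such that:

(a) $\chi_k\ge e^{-p}$ if $\nu_k<\nu+\xi$, and $\chi_k=0$ if $\nu_k\ge\nu+2\xi$.

(b) If $f\in\cP_\Lambda$, $\|f\|\le1$, and $|f|\le\eta$ outside $E$, where
$e^{-S}\le\eta\le1$, then $\|\jet_xTf\|\le\eta e^p$ for all $x\notin E^*$.
\end{lemma}

\begin{proof}
Put $q=\lceil\xi/S\rceil$, $\rho=2S/\xi$, $y=p/(2\pi\xi)$, and
\[
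b(\tau)=\Big(\frac1q\sum_{0\le r<q}e^{2\pi ir\tau}\Big)^S\sum_{|r|<\xi}e^{2\pi ir\tau}.
\]
The first factor has nonnegative coefficients with sum $1$, supported in
$[0,\xi)$. Hence $\hat b(r)=1$ for $0\le r<\xi$ and $\hat b(r)=0$ for
$r\ge2\xi$. Moreover $|b|\le2\xi$, and $|b(\tau)|\le2\xi e^{-S}$ for
$\rho\le|\tau|\le1/2$. The numbers
$\chi_k=\hat b(\nu_k-\nu)e^{-2\pi(\nu_k-\nu)y}$ satisfy (a).

Fix $x\notin E^*$. The function $F(w)=e^{-2\pi i\nu w}f(x+wv)$ is holomorphic
and bounded by $\sqrt D$ in the upper half-plane, and for complex $z$,
\begin{equation}\label{repr}
e^{-2\pi i\nu z}\,Tf(x+zv)=\int_{-1/2}^{1/2}b(\tau)F(z-\tau+iy)\,d\tau .
\end{equation}
Let $|z|\le e^{-2\ell}$ and $|\tau|\le\rho$. Then $w=z-\tau+iy$ satisfies
$|\Re w|\le2\rho$ and $y/2\le\Im w\le2y$. The Poisson kernel at $w$ therefore
has an even majorant that decreases on $[0,\infty)$ and has integral at most
$C\rho/y\le C\ell^2$. Since $x\notin E^*$, the harmonic measure of
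$\{u\in\mathbb R:x+uv\in E\}$ at $w$ is at most $C\ell^{-3}$. Subharmonicity
gives
\[
\ln|F(w)|\le\ln\eta+C\ell^{-3}(S+\ell)\le\ln\eta+p/2 .
\]
The part of \eqref{repr} with $|\tau|>\rho$ is at most $2\xi\sqrt De^{-S}$.
Thus $|Tf(x+zv)|\le\eta e^{p/2+3\ell}$ for $|z|\le e^{-2\ell}$. Cauchy's
estimates now give $\|\jet_xTf\|\le\eta e^{p/2+Cs\ell}\le\eta e^p$.
\end{proof}

\subsection{An Uncertainty Inequality}

For $g\in\cP_\Gamma$ consider the Hankel determinants
\[
H_r[g]=\det\big(\theta^{\alpha+\beta}g\big)_{0\le\alpha,\beta<r},\qquad H_0[g]=1 .
\]
The next lemma says that a polynomial which decays strongly must have many
locally independent derivatives.

\begin{lemma}\label{hankel}
Let $g\in\cP_\Gamma$ with $\|g\|=1$. If $\|\jet_xg\|\le e^{-p}$ on a set of
measure at least $1/2$, then $|H_s[g]|\ge e^{-4s^2}$ on a set of measure at
least $e^{-5\ell}$.
\end{lemma}

\begin{proof}
Fix a line that contains a point $x$ with $\|\jet_xg\|\le e^{-p}$. Write
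$H_r=H_r[g]$, and let $m_r$ be the maximum of $|H_r|$ on this line. Then
$m_0=1$, and $m_1\ge1$ by Parseval's identity on the line. We claim that
\begin{equation}\label{mr}
m_r\ge e^{-5(r-1)}m_{r-1},\qquad1\le r\le s .
\end{equation}
Suppose this holds up to some $r<s$. Then $m_r\ge e^{-3r^2}$, whereas Hadamard's
inequality gives $|H_r(x)|\le e^{-pr}\le e^{-2}m_r$. Parametrize the line so
that $u(\tau)=\ln|H_r|$ is maximal at $\tau=0$. By periodicity there are
$-1\le\tau_-<0<\tau_+\le1$ with $u(\tau_\pm)\le\ln m_r-2$. So $u(\tau)+\tau^2$
attains its maximum over $[\tau_-,\tau_+]$ at an interior point. At this point
$|H_r|\ge m_r/e$ and $u''\le-2$. Sylvester's determinant identity, in the form
familiar from the Toda lattice, reads
\[
H_{r+1}H_{r-1}=H_r\,\theta^2H_r-(\theta H_r)^2=-\frac{H_r^2}{4\pi^2}\,(\ln H_r)'' .
\]
It follows that $m_{r+1}m_{r-1}\ge m_r^2/(2\pi^2e^2)\ge e^{-5}m_r^2$, which
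proves \eqref{mr}.

In particular $m_s\ge e^{-3s^2}$. On the line, $H_s$ has degree at most
$se^\ell$. By Bernstein's inequality, $|H_s|\ge m_s/2\ge e^{-4s^2}$ on a
parameter interval of length $(2\pi se^\ell)^{-1}\ge e^{-4\ell}$. The lines
under consideration cover at least half of $\T^d$, and Fubini's theorem finishes
the proof.
\end{proof}

A subspace of $\cP_J$ that is concentrated on $Y$ has dimension at most about
$|J||Y|$. The following theorem gains the factor $R/s$ if, at almost all points,
the jets of its elements have numerical rank at most $R$.

\begin{Theorem}\label{uncert}
Let $J\subset\Gamma$, let $W\subset\cP_J$ be a subspace, let $Y\subset\T^d$ with
$|Y|\le1/2$, and let $R\ge1$. Consider the inequality
\begin{equation}\label{smalljet}
\|\jet_xg\|\le e^{-p}\|g\| .
\end{equation}
Assume that

(i) for every $x\notin Y$, \eqref{smalljet} holds for all $g\in W$;

(ii) for every $x$ outside a set of measure less than $e^{-5\ell}$,
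\eqref{smalljet} holds on a subspace $W(x)\subset W$ of codimension at most $R$.

\noindent Then $\dim W\le3R\,|J|\,|Y|/s$.
\end{Theorem}

\begin{proof}
Assume $W\ne\{0\}$, and put $m=\lceil\dim W/R\rceil$ and $W_1=W$. For
$a=1,\dots,m$ proceed as follows. Choose a unit vector $g_a\in W_a$. By (i) and
Lemma \ref{hankel}, there is a point $z_a$ outside the exceptional set in (ii)
with $|H_s[g_a](z_a)|\ge e^{-4s^2}$. Put $W_{a+1}=W_a\cap W(z_a)$. The
construction is possible because $\dim W_a\ge\dim W-(a-1)R>0$.

Consider the $ms\times ms$ matrix
\[
B_{(b,\beta),(a,\alpha)}=\theta^{\alpha+\beta}g_a(z_b),\qquad
1\le a,b\le m,\quad0\le\alpha,\beta<s .
\]
Its entries with $a>b$ have modulus at most $e^{-p}$. Replacing them by zero
gives a block triangular matrix $B_0$ with
\[
|\det B_0|\ge e^{-4ms^2},\qquad\|B_0\|\le e^{4s\ell},\qquad\|B-B_0\|\le ms\,e^{-p}.
\]
At least $ms/2$ singular values of $B_0$ are $\ge e^{-5s\ell}$, since otherwise
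$|\det B_0|<e^{-ms^2\ell/2}$. Hence $\|Bw\|\ge e^{-6s\ell}\|w\|$ for all $w$ in
a subspace of dimension at least $ms/2$.

For such $w$ put $h=\sum_{a,\alpha}w_{a\alpha}\theta^\alpha g_a\in\cP_J$. The
entries of $Bw$ are the numbers $\theta^\beta h(z_b)$, so
$\|Bw\|\le e^{4s\ell}\|h\|$ and $\|h\|\ge e^{-10s\ell}\|w\|$. Outside $Y$,
assumption (i) gives $|h|\le\sqrt m\,e^{-p}\|w\|\le\|h\|/2$. We have thus found
a subspace of $\cP_J$ of dimension at least $ms/2$ on which
$\int_Y|h|^2\ge\frac34\|h\|^2$. Every orthonormal system $(h_i)$ in $\cP_J$
satisfies $\sum_i|h_i(x)|^2\le|J|$. Therefore $\frac38ms\le|J||Y|$, and the
claim follows from $\dim W\le mR$.
\end{proof}

\section{Lower Bounds Under Slight Oversampling}\label{sec4}

Write $U_nf=(f(x_1),\dots,f(x_n))$. We prove the following statement for all
subsets of $\Gamma$, since the induction removes frequencies. The numbers $D$
and $\ell$ always refer to $\Gamma$.

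\begin{Theorem}\label{over}
Let $\emptyset\ne\Lambda\subset\Gamma$, let $j\ge\ell^8\sqrt D$ be an integer,
and assume $n=|\Lambda|+j\le2D$. Then with probability at least
$1-e^{-\ell^3}$,
\begin{equation}\label{overineq}
\|U_nf\|\ge\exp\big(-20\,\ell^{27}D/j\big)\,\|f\|\qquad\text{for all }f\in\cP_\Lambda .
\end{equation}
\end{Theorem}

\subsection{Two Probabilistic Lemmas}

Fix $\Lambda$ and let $A_n=U_n^*U_n$ on $\cP_\Lambda$. Let $Z_n(t)$ be the
number of eigenvalues of $A_n$ that are at most $e^{-2t}$. For $n\ge|\Lambda|$
put
\[
G_n(x)=\sup_{0\ne f\in\cP_\Lambda}\frac{|f(x)|^2}{\|U_nf\|^2}.
\]
We shall use the classical fact that a nonzero Laurent polynomial $Q$ with
integer coefficients satisfies
\begin{equation}\label{mahler}
\int\ln|Q|\ge0
\end{equation}
on the torus. It follows from Jensen's formula, applied to one variable at a
time. For Vandermonde determinants this integral was computed in \cite{TW}.

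\begin{lemma}\label{det}
For $|\Lambda|\le n\le2D$ and $t>0$,
\[
\E Z_n(t)\le\frac{D\ell}{t},\qquad
\E\int\ln(1+G_n)\le\frac{D\ell}{n-|\Lambda|+1}.
\]
\end{lemma}

\begin{proof}
By \eqref{mahler}, $\E\ln\det A_n\ge\E\ln\det A_{|\Lambda|}\ge0$. All
eigenvalues of $A_n$ and $A_{n+1}$ are at most $e^\ell$. So
$\ln\det A_n\le D\ell-2tZ_n(t)$, which gives the first bound. For the second,
note that $G_i\ge G_n$ for $i\le n$, that $x_{i+1}$ is independent of $G_i$, and
that
\[
\sum_{i=|\Lambda|}^n\E\ln\big(1+G_i(x_{i+1})\big)
=\E\ln\frac{\det A_{n+1}}{\det A_{|\Lambda|}}\le D\ell .\qedhere
\]
\end{proof}

The next lemma compares a decreasing function of the sample with its mean for a
slightly smaller sample. The proof adapts Marton's coupling argument \cite{Mar}.

\begin{lemma}\label{conc}
Let $F$ be a symmetric function of finite sequences of points, with values in
$[0,D]$, such that adding a point decreases $F$ by an amount in $[0,1]$. Write
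$F_n=F(x_1,\dots,x_n)$. For integers $\ell^2\le i\le n\le2D$ and for $H>0$,
\[
\Prob\big(F_n>\E F_{n-i}+1+4DH/i\big)\le e^{-H}.
\]
\end{lemma}

\begin{proof}
Suppose the event has probability $e^{-h}>0$, and let $(x_1',\dots,x_n')$ have
the law of the sample conditioned on it. Let $\rho_t$ be the conditional density
of $x_t'$ given its predecessors. The chain rule for relative entropy gives
\[
\sum_{t=1}^n\E\int(\rho_t\ln\rho_t-\rho_t+1)=h .
\]
Put $\varepsilon=i/(4D)$. Given the past, couple $x'_t$ maximally with a
variable $y_t$ that is uniform on $\T^d$ with probability $1-\varepsilon$ and
absent otherwise. The $y_t$ are then independent. The conditional probability
that $y_t$ is present and differs from $x_t'$ equals
\[
\int(1-\varepsilon-\rho_t)_+\le\frac1{4\varepsilon}\int(1-\rho_t)_+^2
\le\frac1\varepsilon\int(\rho_t\ln\rho_t-\rho_t+1).
\]
Let $\mathbf y$ be the sequence of those $y_t$ that are present. By the
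assumptions on $F$,
\[
\E F(x_1',\dots,x_n')\le\E F(\mathbf y)+h/\varepsilon .
\]
The number of absent $y_t$ is binomial with mean at most $i/2$. It exceeds $i$
with probability at most $e^{-i/6}\le1/D$, so $\E F(\mathbf y)\le\E F_{n-i}+1$.
Comparing with the definition of the event, we obtain $h\ge H$.
\end{proof}

We apply Lemma \ref{conc} to the number of positive eigenvalues of forms
$\mathcal Q(f)-a\|U_nf\|^2$ on $\cP_\Lambda$, with a fixed Hermitian form
$\mathcal Q$ and $a>0$. Adding a point subtracts a nonnegative form of rank one,
so the hypotheses hold by interlacing. For the same reason they hold for
$Z_n(t)$.

\subsection{Proof of Theorem \protect\ref{over}}

For $j\ge\ell^8\sqrt D$ let $\pi(j)$ be the largest probability that
\eqref{overineq} fails, taken over all nonempty $\Lambda\subset\Gamma$ with
$|\Lambda|+j\le2D$. Put $\pi(j)=0$ if there is no such $\Lambda$. We shall prove
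\begin{equation}\label{rec}
\pi(j)\le e^\ell\pi',\qquad\text{where }\pi'=\pi(\ell^4j)+e^{-2\ell^3}.
\end{equation}
After at most $\ell$ iterations the argument of $\pi$ exceeds $2D$. Hence
\eqref{rec} implies $\pi(j)\le\ell e^{\ell^2-2\ell^3}\le e^{-\ell^3}$, which is
the theorem.

Fix $\Lambda$ and $j$, and use \eqref{sps} with
\[
s=\lceil\ell^{20}D/j\rceil,\qquad R=\ell^5D/j .
\]
The main step is to show that nearly invisible polynomials have large support.

\begin{proposition}\label{key}
Let $|\Lambda|+j/2\le n\le2D$. With probability at least $1-\pi'$ the following
holds for all subspaces $V\subset\cP_\Lambda$ and all measurable $E\subset\T^d$.
If every unit vector $f\in V$ satisfies
\[
\|U_nf\|\le e^{-S}\qquad\text{and}\qquad|f|\le e^{-S}\text{ outside }E,
\]
then $\dim V\le\ell^{-4}j\,|E|$.
\end{proposition}

\begin{proof}
\emph{Step 1: Dyadic blocks.}
Let $J$ consist of the lowest $\min(|\Lambda|,\ell^4j)$ frequencies of
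$\Lambda$, and put $\nu^*=1+\max_{k\in J}\nu_k$. Let $L\ge0$ be the least
integer with $\nu^*-2^L\le\min_{k\in J}\nu_k$. Then $L+1\le2\ell$. For
$0\le a\le L+1$ define
\[
J_a=\{k\in\Lambda:\nu_k<\nu^*-2^{L-a}\},\qquad
\tau_a=e^{-S+10ap},\qquad\eta_a=e^\ell\tau_a .
\]
We have $J_0=\emptyset$, $J_{L+1}=J$, and $\eta_ae^p\le e^{-S/2}$. For $a\le L$
let $T_a$ be the operator of Lemma \ref{filter} on
$\cP_{\Lambda\setminus J_a}$, with $\nu=\nu^*-2^{L-a}$ and $\xi=2^{L-a-1}$. Its
range lies in $\cP_J$, and
\begin{equation}\label{Tlow}
\|T_af\|\ge e^{-p}\|P_{J_{a+1}}f\|\qquad(f\in\cP_{\Lambda\setminus J_a}).
\end{equation}

\emph{Step 2: Three likely events.}
If $J\ne\Lambda$, then $n\ge|\Lambda\setminus J|+\ell^4j$, and
$20\ell^{23}D/j\le S/4$. So, except with probability $\pi(\ell^4j)$,
\begin{equation}\label{ev1}
\|U_nf\|\ge e^{-S/4}\|f\|\qquad(f\in\cP_{\Lambda\setminus J}).
\end{equation}

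Put $i=\lfloor j/4\rfloor$, so that $n-i\ge|\Lambda|+j/4$. Lemmas \ref{det} and
\ref{conc} with $H=\ell^4$ show that, except with probability $e^{-\ell^4}$,
\begin{equation}\label{ev2}
Z_n(S)\le D\ell/S+R\le\ell^{-10}j .
\end{equation}
Here we used $j^2\ge\ell^{16}D$.

Let $F_n^{a,x}\le2s$ be the number of positive eigenvalues of the form
\begin{equation}\label{form}
\|\jet_xT_af\|^2-e^{4p}\big(\|U_nf\|^2+\eta_a^2\|f\|^2\big),\qquad
f\in\cP_{\Lambda\setminus J_a}.
\end{equation}
To estimate its mean, put $E_0=\{G_{n-i}>e^{2p}\}$. Lemma \ref{det} gives
$\E|E_0|\le2D\ell/(jp)$. If $\|U_{n-i}f\|^2+\eta_a^2\|f\|^2=\eta_a^2$, then
$\|f\|\le1$ and $|f|\le\eta_ae^p$ outside $E_0$. By Lemma \ref{filter},
$\|\jet_xT_af\|\le\eta_ae^{2p}$ for $x\notin E_0^*$. Hence $F_{n-i}^{a,x}=0$ for
such $x$. By translation invariance the law of $F_{n-i}^{a,x}$ does not depend
on $x$. Averaging over $x$ and using \eqref{maximal}, we get
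\[
\E F_{n-i}^{a,x}\le2s\,\ell^5\,\E|E_0|\le4\ell^4D/j .
\]
Lemma \ref{conc} now gives $\Prob(F_n^{a,x}>R)\le e^{-\ell^4}$. By Markov's
inequality, except with probability $2\ell e^{5\ell-\ell^4}$,
\begin{equation}\label{ev3}
|\{x:F_n^{a,x}>R\}|<e^{-5\ell}\qquad(0\le a\le L).
\end{equation}
The three exceptional probabilities add up to at most $\pi'$. From now on we
assume \eqref{ev1}, \eqref{ev2} and \eqref{ev3}.

\emph{Step 3: Choice of a block.}
Let $V\ne\{0\}$ and $E$ be as in the statement. Since $\dim V\le Z_n(S)$, the
claim follows from \eqref{ev2} if $|E|>\ell^{-5}/2$. We may therefore assume
$|E^*|\le1/2$.

Every unit vector $f\in V$ has $\|P_Jf\|\ge e^{-S/3}$. Otherwise $f-P_Jf$ would
have norm at least $1/2$ and would satisfy
$\|U_n(f-P_Jf)\|\le e^{-S}+e^{\ell-S/3}$, contrary to \eqref{ev1}.

Let $d_a$ be the number of singular values of $P_{J_a}|_V$ that exceed $\tau_a$.
Then $d_0=0$ and $d_{L+1}=\dim V$. So for some $a\le L$ we have
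$d_{a+1}-d_a\ge\dim V/(2\ell)$. Intersecting a subspace of dimension $d_{a+1}$
with one of codimension $d_a$, we find $V'\subset V$ with
$\dim V'\ge\dim V/(2\ell)$ whose unit vectors satisfy
\[
\|P_{J_a}f\|\le\tau_a,\qquad\|P_{J_{a+1}}f\|>\tau_{a+1}.
\]
For such $f$ put $f'=f-P_{J_a}f$. Then $\|f'\|\le1$, $\|U_nf'\|\le\eta_a$, and
$|f'|\le\eta_a$ outside $E$. By \eqref{Tlow},
\begin{equation}\label{big}
\|T_af'\|\ge e^{-p}(\tau_{a+1}-\tau_a)\ge\eta_ae^{8p}.
\end{equation}

\emph{Step 4: The uncertainty inequality.}
By \eqref{big}, the space $W=\{T_af':f\in V'\}\subset\cP_J$ has the same
dimension as $V'$. Lemma \ref{filter} and \eqref{big} give assumption (i) of
Theorem \ref{uncert} with $Y=E^*$. If $F_n^{a,x}\le R$, then the form
\eqref{form} is nonpositive at $f'$ for all $f$ in a subspace of $V'$ of
codimension at most $R$. The unit vectors of this subspace satisfy
\[
\|\jet_xT_af'\|\le\sqrt2\,\eta_ae^{2p}\le e^{-p}\|T_af'\| .
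\]
Together with \eqref{ev3}, this is assumption (ii). Consequently
\[
\dim V\le2\ell\cdot\frac{3R\cdot\ell^4j\cdot\ell^5|E|}{s}
=\frac{6\ell^{15}D|E|}{s}\le\ell^{-4}j\,|E| .\qedhere
\]
\end{proof}

We now deduce \eqref{rec} by adding the samples in $\ell^3$ rounds. Put
$j_0=\lfloor j/(3\ell^3)\rfloor$, and for $0\le r\le\ell^3$ put
\[
n_r=|\Lambda|+\lceil j/2\rceil+rj_0,\qquad z_r=\E Z_{n_r}(10rS).
\]
Note that $n_r\le|\Lambda|+j$. Fix $r\ge1$ and $t=10rS$, and define
\begin{gather*}
G_{n,u}(x)=\sup_{0\ne f\in\cP_\Lambda}\frac{|f(x)|^2}{\|U_nf\|^2+e^{-2u}\|f\|^2},
\qquad E_n=\{G_{n,t}\ge e^{2t-4S}\},\\
\Psi_n=\ln\det\big(A_n+e^{-2(t-8S)}I\big)-\ln\det\big(A_n+e^{-2t}I\big).
\end{gather*}
If $\|f\|=1$ and $\|U_nf\|\le e^{-t}$, then $|f|^2\le2e^{-4S}$ outside $E_n$.
Proposition \ref{key}, applied to the span of the eigenvectors counted by
$Z_n(t)$, therefore gives
\begin{equation}\label{ZE}
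\E Z_n(t)\le\ell^{-4}j\,\E|E_n|+D\pi'\qquad(n_{r-1}\le n<n_r).
\end{equation}

On the other hand, the formula for a rank-one update shows that
\[
\Psi_n-\Psi_{n+1}=\ln\frac{1+G_{n,t}(x_{n+1})}{1+G_{n,t-8S}(x_{n+1})}\ge0 .
\]
Since $G_{n,t-8S}\le De^{2t-16S}$, this difference is at least $11S$ when
$x_{n+1}\in E_n$. Each eigenvalue of $A_n$ contributes between $0$ and $16S$ to
$\Psi_n$, and it contributes at most $e^{-4S}$ if it exceeds $e^{-2(t-10S)}$.
Summing over the round, we obtain
\[
11S\sum_{n=n_{r-1}}^{n_r-1}\E|E_n|\le\E\Psi_{n_{r-1}}\le16S\,z_{r-1}+De^{-4S}.
\]
The count $Z_n(t)$ is nonincreasing in $n$, and $j/j_0\le4\ell^3$. Averaging
\eqref{ZE} over the round yields
\[
z_r\le\frac8\ell\,z_{r-1}+e^{-S}+D\pi'\le e^{-2}z_{r-1}+2D\pi' .
\]
As $z_0\le D$, we conclude that
$z_{\ell^3}\le De^{-2\ell^3}+4D\pi'\le e^\ell\pi'$. Finally,
$10\ell^3S\le20\ell^{27}D/j$. So \eqref{overineq} fails with probability at most
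$z_{\ell^3}$. This proves \eqref{rec} and Theorem \ref{over}.\hfill$\square$

\section{Interpolation at Random Points}\label{sec5}

It remains to treat the case in which no samples are in excess.

\begin{Theorem}\label{square}
Let $\Gamma$, $D$, $\delta$ and $\ell$ be as in Section \ref{sec3}. With
probability at least $1-\delta$,
\[
\|U_Df\|\ge\exp\big(-5\,\ell^{20}\sqrt D\big)\,\|f\|\qquad\text{for all }f\in\cP_\Gamma .
\]
\end{Theorem}

The missing equations are supplied by derivatives. If a polynomial is extremely
small at an independent random point, then so are many of its derivatives, and
this leads to an overdetermined system.

\subsection{Proof of Theorem \protect\ref{square}}

Put $A=\ell^{20}\sqrt D$. Almost surely there is a unit vector
$f\in\cP_\Gamma$, unique up to a scalar factor, that vanishes at
$x_1,\dots,x_{D-1}$. We shall prove
\begin{equation}\label{goal}
\Prob\big(|f(x_D)|<e^{-4A}\big)\le2e^{-3\ell}.
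\end{equation}
The last column of $U_D^{-1}$ has norm $1/|f(x_D)|$. By symmetry and a union
bound, \eqref{goal} gives $\|U_D^{-1}\|\le\sqrt De^{4A}\le e^{5A}$ with
probability at least $1-\delta$, as required.

\emph{Step 1: Derivatives at $x_D$.}
We use a crude version of the estimate for logarithmic derivatives on which
\cite{Naz} is based. On a line, a nonzero $g\in\cP_\Gamma$ is a Laurent
polynomial in $z=e^{2\pi i\tau}$ with at most $e^\ell$ nonzero roots $\zeta_r$,
and
\[
|\theta g/g|\le D^2N+\sum_r|z-\zeta_r|^{-1}.
\]
In fact the number of roots is at most $2D^2N$. Removing the points within
distance $e^{-5\ell}$ of a root shows that $|\theta g|\le e^{7\ell}|g|$ outside
a set of measure $e^{-4\ell}$. We apply this to $f,\theta f,\dots$, which are
independent of $x_D$. Except with probability $e^{-3\ell}$,
\begin{equation}\label{jets}
|\theta^\alpha f(x_D)|\le e^{7\ell\alpha}|f(x_D)|\qquad(0\le\alpha<D).
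\end{equation}

This already settles the case $D\le\ell^{18}$. Indeed, the $\nu_k$ are distinct
integers, so for every $k\in\Gamma$,
\[
|\hat f(k)|\le\Big|\prod_{k'\ne k}(\theta-\nu_{k'})f(x_D)\Big|
\le(2e^{7\ell})^{D-1}|f(x_D)| .
\]
Hence $|f(x_D)|\ge e^{-8\ell D}\ge e^{-4A}$. From now on let $D>\ell^{18}$ and
$m=\lceil\ell^8\sqrt D\rceil$, so that $2m<D$.

\emph{Step 2: A Hermite system.}
Define $B:\cP_\Gamma\to\mathbb C^D$ by
\[
Bg=\big(g(x_1),\dots,g(x_{D-m}),\ g(x_D),\theta g(x_D),\dots,\theta^{m-1}g(x_D)\big).
\]
Let $V$ be the span of the right singular vectors of $B$ with singular value at
most $e^{-A}$. By translation invariance, the law of $\dim V$ does not change if
we fix $x_D=0$. Then $\det B$ is a Laurent polynomial in the remaining points.
Its coefficients are, up to sign, Vandermonde determinants of $m$ distinct
integers $\nu_k$. So $\E\ln|\det B|\ge0$ by \eqref{mahler}.

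All singular values of $B$ are at most $e^{2m\ell}$, and all but $m$ of them are
at most $D$. Therefore
\[
\E\dim V\le\frac{2m^2\ell+D\ell}{A}\le\sqrt D .
\]
Replacing one of $x_1,\dots,x_{D-m}$ changes $\dim V$ by at most one. By the
bounded differences inequality \cite{McD}, except with probability
$e^{-2\ell^2}$,
\begin{equation}\label{dimV}
\dim V\le2\ell\sqrt D .
\end{equation}

\emph{Step 3: The elements of $V$ are spread out.}
Let $J$ consist of the lowest $2m$ frequencies of $\Gamma$. Apply Theorem
\ref{over} to $\Gamma\setminus J$ with $j=m$. Except with probability
$e^{-\ell^3}$,
\begin{equation}\label{ev4}
\|U_{D-m}h\|\ge e^{-A/8}\|h\|\qquad(h\in\cP_{\Gamma\setminus J}).
\end{equation}
Let $g\in V$ be a unit vector, so that $\|U_{D-m}g\|\le e^{-A}$. Applying
\eqref{ev4} to $g-P_Jg$ shows that $\|P_Jg\|\ge e^{-A/8-2\ell}$. Thus
$|\hat g(k)|\ge e^{-A/8-3\ell}$ for some $k\in J$.

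A large coefficient near the end of the spectrum forces a large geometric mean;
compare \cite{AV}. To see this, recall Mahler's inequality \cite{Mah}: a
polynomial $Q$ of degree $q\ge1$ satisfies $\int\ln|Q'|\le\int\ln|Q|+\ln q$ on
the unit circle. Applied on each line, it gives
\[
\int\ln|(\theta-\nu_{k'})h|\le\int\ln|h|+\ell
\]
whenever $h\in\cP_\Gamma$ has no frequency below $k'\in\Gamma$. We remove in
this way, in increasing order, the fewer than $2m$ frequencies below $k$. The
resulting polynomial has lowest coefficient of modulus at least $|\hat g(k)|$.
By Jensen's formula on each line,
\[
\int\ln|g|\ge\ln|\hat g(k)|-2m\ell\ge-A/4 .
\]
Since $|g|\le e^\ell$, it follows that $|g|\ge e^{-A}$ on a set of measure at
least $1/2$. Hence for some $\omega\in\{\pm1,\pm i\}$,
\begin{equation}\label{spread}
\big|\{x:\Re(\omega g(x))\ge e^{-A}/2\}\big|\ge1/8 .
\end{equation}

\emph{Step 4: The unused points.}
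The points $x_{D-m+1},\dots,x_{D-1}$ are independent of $V$ and of the events
\eqref{dimV} and \eqref{ev4}. The sets $\{\Re g\ge1\}$, $g\in V$, form a class
of Vapnik--Chervonenkis dimension at most $2\dim V+1$. We use the
$\varepsilon$-net theorem \cite{BEHW} in the following form. For a class of
dimension $h$ and for $H\ge1$, with probability at least $1-e^{-H}$ a sample of
size $C(h+H)$ meets every member of measure at least $1/8$. By \eqref{dimV} it
applies with $H=\ell^2$. In view of \eqref{spread}, except with probability
$e^{-\ell^2}$,
\begin{equation}\label{net}
\max_{D-m<t<D}|g(x_t)|\ge\tfrac12e^{-A}\|g\|\qquad(g\in V).
\end{equation}

Assume \eqref{jets} and \eqref{net}, and suppose that $|f(x_D)|<e^{-4A}$. Then
$\|Bf\|\le e^{-3A}$ by \eqref{jets}. Write $f=g+h$ with $g\in V$ and $h\perp V$.
The definition of $V$ gives $\|h\|\le e^A\|Bf\|\le e^{-2A}$, so $\|g\|\ge1/2$.
But $f(x_t)=0$ for $t<D$, and therefore
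$|g(x_t)|=|h(x_t)|\le e^{\ell-2A}$. This contradicts \eqref{net}. The four
exceptional probabilities add up to at most $2e^{-3\ell}$, which proves
\eqref{goal}.\hfill$\square$

\subsection{Proof of Theorem \protect\ref{main}}

Put $j=n-D$. If $j\ge\ell^8\sqrt D$, apply Theorem \ref{over} with
$\Lambda=\Gamma$. Otherwise apply Theorem \ref{square} to the first $D$ points,
and note that $\sqrt D\le2\ell^8D/(j+\sqrt D)$. In both cases, with probability
at least $1-\delta$,
\[
\lambda_{\min}(U^*U)\ge\exp\Big(-\frac{20\,\ell^{28}D}{j+\sqrt D}\Big).
\]
Since $\lambda_{\max}(U^*U)\le nD\le e^\ell$ and $D/(j+\sqrt D)\ge1/2$, the
bound for the condition number follows as well.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{AV} S.~Akhtari and J.~D. Vaaler. Lower bounds for Mahler measure that
depend on the number of monomials. \emph{Int. J. Number Theory} 15 (2019).

\bibitem{BSU} F.~Bartel, M.~Sch\"afer, and T.~Ullrich. Constructive subsampling
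of finite frames with applications in optimal function recovery. \emph{Appl.
Comput. Harmon. Anal.} 65 (2023).

\bibitem{BG} R.~F. Bass and K.~Gr\"ochenig. Random sampling of multivariate
trigonometric polynomials. \emph{SIAM J. Math. Anal.} 36 (2004).

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36 (1989).

\bibitem{CD} A.~Chkifa and M.~Dolbeault. Randomized least-squares with minimal
oversampling and interpolation in general spaces. arXiv:2306.07435.

\bibitem{DSV} F.~Dell'Accio, A.~Sommariva, and M.~Vianello. Random sampling and
unisolvent interpolation by almost everywhere analytic functions.
arXiv:2303.14074.

\bibitem{GPR} K.~Gr\"ochenig, B.~M. P\"otscher, and H.~Rauhut. Learning
trigonometric polynomials from random samples and exponential inequalities for
eigenvalues of random matrices. arXiv:math/0701781.

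\bibitem{KRD} S.~Karnik, J.~Romberg, and M.~A. Davenport. Improved bounds for
the eigenvalues of prolate spheroidal wave functions and discrete prolate
spheroidal sequences. \emph{Appl. Comput. Harmon. Anal.} 55 (2021).

\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular
value of a random matrix without concentration. \emph{Int. Math. Res. Not.}
(2015).

\bibitem{Lan} H.~J. Landau. Necessary density conditions for sampling and
interpolation of certain entire functions. \emph{Acta Math.} 117 (1967).

\bibitem{Mah} K.~Mahler. On the zeros of the derivative of a polynomial.
\emph{Proc. Roy. Soc. London Ser. A} 264 (1961).

\bibitem{Mar} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE
Trans. Inform. Theory} 32 (1986).

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics, 1989}, Cambridge University Press.

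\bibitem{Naz} F.~L. Nazarov. Local estimates for exponential polynomials and
their applications to inequalities of the uncertainty principle type. \emph{St.
Petersburg Math. J.} 5 (1994).

\bibitem{Ru} M.~Rudelson. Random vectors in the isotropic position. \emph{J.
Funct. Anal.} 164 (1999).

\bibitem{Tr} J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12 (2012).

\bibitem{TW} G.~H. Tucci and P.~A. Whiting. Asymptotic behavior of the maximum
and minimum singular value of random Vandermonde matrices. arXiv:1202.3184.

\end{thebibliography}

\end{document}
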